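\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vect}{Vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Beyond Separable Noise: Sharp Conditions for Oracle-Efficient\\
Loading Estimation in Gaussian Matrix Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

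Generalized principal component analysis can estimate the loadings of a matrix factor model as well as an oracle who knows the noise covariance, if that covariance is one Kronecker product. This paper determines what happens for a sum of $r\ge2$ products. We consider $T$ observations of size $p_1\times p_2$, with strong factors, well-conditioned and serially independent Gaussian noise, polynomially related dimensions and $r=p_1^{o(1)}$. Oracle efficiency for the row loading space is attainable uniformly if and only if $rp_1\ll T\ll p_1^2p_2$ and $T\gg r^jp_2/p_1$ for \emph{every} fixed $j$. A polynomial-time method gives the sufficiency. When $T\ll rp_1$, the minimax risk relative to the oracle equals the Kantorovich constant, which an unweighted estimator already attains. Thus, for square matrices, a second Kronecker term raises the required sample size from $T\to\infty$ to $T\gg p_1$. If $p_1\asymp p_2$, $T\ll p_1^3$ and the Kronecker factors have at most $s\in[p_1^{\epsilon},p_1^{1-\epsilon}]$ bounded nonzero entries per row, the sharp condition is $T\gg rs\log p_1$.

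\section{Introduction}
Principal components estimate a large factor model by least squares, and so they lose efficiency when the idiosyncratic errors are heteroscedastic or correlated. For vector observations, Choi (2012) recovered the loss by weighting with the inverse error covariance, and Bai and Liao (2013) made the weighting feasible under sparsity. The price of weighting is that a large covariance matrix has to be learned from the same data.

For matrix observations, Wang et al.\ (2019) introduced the model
\begin{equation}\label{model}
X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,
\end{equation}
with loadings $R\in\RR^{p_1\times k_1}$ and $C\in\RR^{p_2\times k_2}$ and factors $F_t\in\RR^{k_1\times k_2}$. The $\alpha$-PCA method of Chen and Fan (2023) and the projected estimation (PE) method of Yu et al.\ (2022) are unweighted. He et al.\ (2024) assumed that $\Sigma=\Cov(\vect E_t)$ is separable, $\Sigma=V\otimes U$, and proposed generalized principal component analysis (GPCA), which whitens both sides of $X_t$. Their Theorem 3.2 states that, for sparse $U$ and $V$, estimated weights give the same limiting distributions as the true ones. For square matrices, $T$ may grow arbitrarily slowly.

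We ask how far the separability assumption in this result can be relaxed. Separability is fragile: the sum of two independent separable noises is usually not separable. The natural enlargement is
\begin{equation}\label{sum}
\Sigma=V_1\otimes U_1+\dots+V_r\otimes U_r .
\end{equation}
For fixed $r$, the number of parameters has the same order as in the separable model. One might therefore expect the sample size needed for efficiency to have the same order too. It does not.

The closest work on \eqref{sum} concerns estimation of $\Sigma$ itself. Tsiligkaridis and Hero (2013) used the rearrangement of Van Loan and Pitsianis (1993) to obtain a squared Frobenius error of order $r\max\{p^2/T,p^4/T^2\}$ when $p_1\asymp p_2\asymp p$. Puchkin and Rakhuba (2024) gave dimension-free bounds, which need $T\gtrsim p^2$ for well-conditioned terms. These bounds yield a consistent plug-in weight when $T\gg rp^2$. More recently, Masak et al.\ (2026) tested separability in high dimensions, and Wong and Klute (2026) studied the cost of a product restriction on the signal subspace. We know of no earlier necessary and sufficient condition for efficient loading estimation under \eqref{sum}.

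This paper makes three contributions, all for well-conditioned, serially independent Gaussian noise, strong factors, $\log p_1\asymp\log p_2$ and $2\le r=p_1^{o(1)}$. First, we characterize the sequences $(T,p_1,p_2,r)$ for which the row loading space can be estimated with oracle efficiency. For square matrices the lower threshold is $rp$. For wide matrices no fixed power of $r$ describes it. Second, we give a polynomial-time method that works throughout the feasible range, and we find the exact minimax constant when $T\ll rp_1$. Third, for comparable dimensions and polynomial sparsity levels, we find the sharp threshold when all $U_a$ and $V_a$ are sparse. In particular, sparsity does not restore the conclusion of He et al.\ (2024), even for $r=2$.

Section \ref{sec2} presents the method and the main results, Section \ref{sec3} treats sparse terms, and Section \ref{sec4} discusses limitations. Appendices \ref{appA} and \ref{appB} prove the lower and upper bounds.

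We close with notation. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $e_i$ is a coordinate vector. An \emph{isometry} is a matrix with orthonormal columns. For a matrix $Q$, $P_Q$ is the projector onto its range and $Q_\perp$ is an isometry spanning the complement. We write $a\ll b$ for $a=o(b)$, and $K$ denotes a constant that may change between lines. The loss is the one used in the simulations of He et al.\ (2024),
\[
\cD^2(\wh R,R)=1-k_1^{-1}\tr(P_{\wh R}P_R).
\]
Since $k_1\cD^2=\|(I-P_{\wh R})P_R\|_F^2$, every $p_1\times k_1$ isometry $Q$ satisfies
\begin{equation}\label{chart}
k_1\cD^2(Q+Q_\perp Y',\,Q+Q_\perp Y)=\big\|(I+Y'Y'^\top)^{-1/2}(Y-Y')(I+Y^\top Y)^{-1/2}\big\|_F^2 .
\end{equation}

\section{Methodology}\label{sec2}
\subsection{Enlarged Projection Estimation}
We scale the noise so that $\|\Sigma-I\|\le\varrho$, for a known constant $\varrho\in(0,1)$. Let $\clip(Y)$ be obtained by symmetrizing $Y$ and truncating its eigenvalues to $[1-\varrho,1+\varrho]$. This is the Frobenius projection onto a convex set.

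Let the isometries $\wt R$ and $\wt C$ be pilot estimators, let $m=p_1-k_1$, and put
\[
W_t=\wt R_\perp^\top X_t,\qquad \wh H_t=\wt R^\top X_t\wt C .
\]
The range of $R$ is that of $\wt R+\wt R_\perp\Theta$ for a small matrix $\Theta$, and $W_t$ is approximately $\Theta\wh H_t\wt C^\top$ plus noise. Given a weight matrix $\Omega$ and a set of times $\cI_0$, we take
\begin{equation}\label{wls}
\wh\Theta=\arg\min_\Theta\sum_{t\in\cI_0}\big\|\Omega^{1/2}\vect(W_t-\Theta\wh H_t\wt C^\top)\big\|^2,
\qquad \wh R=\wt R+\wt R_\perp\wh\Theta .
\end{equation}
The choice $\Omega=I$ is the \emph{unweighted estimator}. Like PE, it uses only $X_t\wt C$.

Efficiency requires the other column directions that help predict the noise in $X_t\wt C$. The expansion $\Sigma^{-1}=\sum_{l\ge0}(I-\Sigma)^l$ shows that, up to an error of order $\varrho^h$, these are the columns of $V_{a_1}\cdots V_{a_l}\wt C$ with $l\le h$. Algorithm \ref{alg} learns them one level at a time, and inverts the covariance only on their span. It is a statistical version of the Krylov projection methods for linear matrix equations surveyed by Simoncini (2016). Each approximation in step 3 is one truncated singular value decomposition (Van Loan and Pitsianis, 1993), so the running time is polynomial.

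\begin{algorithm}[ht]
\caption{Enlarged Projection Estimation}\label{alg}
\begin{algorithmic}[1]
\Require $\{X_t\}_{t\le T}$, $(k_1,k_2,r,\varrho)$, a depth $h\ge0$ and a fraction $\eta\in(0,1/2]$
\Ensure An estimator $\wh R$ of the row loading space
\State draw at random disjoint sets of times $\cI_1,\dots,\cI_{h+3}$ of size $N=\lfloor\eta T/(h+3)\rfloor$, and let $\cI_0$ be the rest;
\State let $\check R,\check C$ be the leading $k_1,k_2$ left singular vectors of the concatenations $(X_t)_{t\in\cI_1}$, $(X_t^\top)_{t\in\cI_1}$, and let $\wt R,\wt C$ be those of $(X_t\check C)_{t\in\cI_2}$, $(X_t^\top\check R)_{t\in\cI_2}$;
\State set $Q_0=\wt C$; for $l=0,\dots,h$, put $\Pi_l=Q_l\otimes I_m$ and $S_l=N^{-1}\sum_{t\in\cI_{l+3}}\vect(W_t)\vect(W_t)^\top$, compute the best Frobenius approximation $Z_l=\sum_{a\le r}\wh V_a\otimes\wh U_a$ to $S_l\Pi_l$ with $\wh U_a\in\RR^{m\times m}$, and let $Q_{l+1}$ be an isometry spanning the columns of $Q_l,\wh V_1,\dots,\wh V_r$;
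\State return \eqref{wls} with $\Omega=\Pi_h\{\clip(\Pi_h^\top Z_h)\}^{-1}\Pi_h^\top$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
Fix $k_1,k_2,\varrho$ and a constant $L$ that is sufficiently large in terms of $k_1,k_2$.

\begin{asmp}[Dimensions]\label{a1}
$T,p_1,p_2\to\infty$, with $\log p_1\asymp\log p_2$ and $\log r=o(\log p_1)$.
\end{asmp}
\begin{asmp}[Loadings and Factors]\label{a2}
$\|R^\top R/p_1-I\|\le T^{-1/2}$, $C^\top C=p_2I$ and $\|R\|_{\max},\|C\|_{\max}\le L$. The factors are unknown deterministic matrices with $T^{-1}\sum_t\|F_t\|^4\le L$, $T^{-1}\sum_tF_tF_t^\top\succeq I/L$ and $T^{-1}\sum_tF_t^\top F_t\succeq I/L$.
\end{asmp}
\begin{asmp}[Noise]\label{a3}
The $\vect E_t$ are independent $\mathcal N(0,\Sigma)$, where $\|\Sigma-I\|\le\varrho$ and \eqref{sum} holds with real matrices $U_a\in\RR^{p_1\times p_1}$ and $V_a\in\RR^{p_2\times p_2}$.
\end{asmp}

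Assumption \ref{a2} is the usual strong factor condition. Random factors independent of the noise are covered by conditioning. Assumption \ref{a3} bounds the condition number by $\kappa=(1+\varrho)/(1-\varrho)$. Let $\cP(r)$ be the set of parameters that satisfy Assumptions \ref{a2} and \ref{a3}.

If $\Sigma$, $C$ and the factors were known, generalized least squares would estimate $\vect R$ with covariance $J^{-1}$. Its loss would be $b\asymp1/(Tp_2)$ to first order, where
\[
J=\sum_{t=1}^T(F_tC^\top\otimes I_{p_1})\Sigma^{-1}(CF_t^\top\otimes I_{p_1}),\qquad b=\frac{\tr J^{-1}}{k_1p_1}.
\]
For separable noise, $J^{-1}=(\sum_tF_tC^\top V^{-1}CF_t^\top)^{-1}\otimes U$. Up to the normalization of the loadings, this gives the Oracle GPCA variances in Theorem 2.1 of He et al.\ (2024). The \emph{minimax relative risk} of a class $\cP$ is
\[
\cE(\cP)=\lim_{M\to\infty}\ \limsup\ \inf_{\wh R}\ \sup_{\cP}\ \EE\min\big\{\cD^2(\wh R,R)/b,\ M\big\},
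\]
where the infimum is over all estimators, possibly randomized. Because of the truncation, $\cE>1$ rules out any estimator with $\cD^2/b\le1+o_p(1)$ uniformly. We first record the separable case, a counterpart of the result of He et al.\ (2024), as a baseline.

\begin{proposition}\label{prop}
Under Assumption \ref{a1}, if $p_2/p_1\ll T\ll p_1^2p_2$, then $\cE(\cP(1))=1$.
\end{proposition}

\begin{theorem}\label{main}
Under Assumption \ref{a1} with $r\ge2$, we have $\cE(\cP(r))\ge1$. Equality holds if and only if
\[
\text{\rm(A)}\ \ T\gg rp_1,\qquad
\text{\rm(B)}\ \ T\gg r^jp_2/p_1\ \text{ for every fixed }j\ge1,\qquad
\text{\rm(C)}\ \ T\ll p_1^2p_2 .
\]
Under {\rm(A)--(C)}, for fixed $h$ and $\eta$, Algorithm \ref{alg} satisfies
\[
\cD^2(\wh R,R)/b\le(1-\eta)^{-1}+K\varrho^h+o_p(1)
\]
uniformly over $\cP(r)$, where $K$ does not depend on $h$ or $\eta$.
\end{theorem}

For fixed $r\ge2$ the feasible range is $p_1+p_2/p_1\ll T\ll p_1^2p_2$. Condition (A) has no counterpart in the separable model. Condition (C) is the restriction $Tp_2=o(p_1^2p_2^2)$ in Theorem 2.1 of He et al.\ (2024), and it cannot be removed once $r\ge2$. Condition (B) is the least expected. Let $p_2=p_1^3$ and $r=\lceil\log p_1\rceil$. Then $T=p_1^2r^j$ is too small for every fixed $j$, whereas $T=p_1^2r^{j}$ with $j=\lceil\log\log p_1\rceil$ is enough.

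Below the threshold (A), we can evaluate the loss exactly.

\begin{theorem}\label{kant}
Under Assumption \ref{a1}, if $r\ge2$ and $T\ll rp_1$, then
\[
\cE(\cP(r))=\frac1{1-\varrho^2}=\frac{(\kappa+1)^2}{4\kappa}.
\]
The unweighted estimator approaches this value as $\eta\to0$.
\end{theorem}

This is the Kantorovich constant, the classical worst-case cost of ignoring the covariance. In this range no weighting scheme, and no other method, improves on it uniformly.

\begin{example}
Let $k_2=1$ and $c=C/\sqrt{p_2}$, and let $d\perp c$ be a unit vector. For a symmetric orthogonal matrix $U$, consider
\[
\Sigma=I\otimes I+\varrho\,(cd^\top+dc^\top)\otimes U .
\]
The oracle subtracts $\varrho\,UX_td$ from $X_tc$, which reduces the noise variance from $1$ to $1-\varrho^2$. Under separability the corresponding correction stays within each row, and all rows share its coefficients. Here it mixes the rows through $U$, and each $X_t$ supplies only one pair of vectors that is informative about $U$. This explains (A). The example behind (B) uses $O(gj)$ further terms to pass the useful correlation through $j$ stages. Each stage divides the number of rows involved by $g$ and multiplies the number of column directions by $g$. At the end there are $g^j$ unknown directions in $\RR^{p_2}$ to be learned from $Tp_1$ responses.
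\end{example}

\section{Sparse Kronecker Terms}\label{sec3}
Data-driven GPCA assumes sparsity as well as separability, so we now impose sparsity on every term.

\begin{asmp}[Sparsity]\label{a4}
In \eqref{sum}, every $U_a$ and $V_a$ has at most $s$ nonzero entries in each row, each of absolute value at most $L$.
\end{asmp}

Let $\cP(r,s)$ be the corresponding subset of $\cP(r)$.

\begin{theorem}\label{sparse}
Suppose that Assumption \ref{a1} holds, $r\ge2$, $p_1\asymp p_2$, $T\ll p_1^3$, and $p_1^\epsilon\le s\le p_1^{1-\epsilon}$ for a fixed $\epsilon>0$. Then $\cE(\cP(r,s))\ge1$, with equality if and only if
\[
T\gg rs\log p_1 .
\]
\end{theorem}

Take $r=2$ and $s=T=\lceil p_1^{0.01}\rceil$. A separable covariance can then be learned at no first-order cost, by Proposition \ref{prop}, but a sum of two sparse terms cannot. The hard instances have the form
\[
V_1\otimes I+V_2\otimes U=\tfrac12(V_1+2V_2)\otimes(I+U/2)+\tfrac12(V_1-2V_2)\otimes(I-U/2),
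\]
where all four matrices on the right are sparse, positive definite and well-conditioned. The noise is therefore a sum of two independent sparse separable noises.

The obstacle in proving this is that $C$ is spread over many columns, so a sparse term that interacts with it directly is seen in many columns too. We let $V_1$ be supported on a tree. It carries the correlation from the leaves, where $C$ lives, to the root, where $V_2$ acts on just two columns.

\section{Discussion}\label{sec4}
The ability of GPCA to match its oracle from a short series relies on exact separability. With a second Kronecker term, efficiency needs a much longer series, and Theorems \ref{main} and \ref{sparse} say how much longer. Transposing the data gives the same results for the column loading space.

Our results concern the loss $\cD^2$ and do not give limiting distributions for single loadings or factors. The lower bounds carry over to larger models with the same benchmark, but the upper bounds use Gaussianity and serial independence. The estimator for Theorem \ref{sparse} searches a net of exponential size, and we do not know whether a fast method reaches the same threshold. The value of $\cE$ when $T\asymp rp_1$, and the case of polynomially large $r$, also remain open.

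\appendix
\section{Proofs of the Lower Bounds}\label{appA}
Since $\cE$ is defined by a limit superior, we may pass to subsequences. We use concentration on the rotation group (Meckes, 2019, Theorem 5.17): if $\psi$ is a function of independent Haar matrices in $SO(d)$ that is $\ell$-Lipschitz for the $\ell_2$-sum of Frobenius distances, then
\begin{equation}\label{conc}
\log\EE e^{\lambda(\psi-\EE\psi)}\le K\lambda^2\ell^2/d ,
\end{equation}
where $K$ does not depend on the number of matrices.

\subsection{Reduction to Fisher Information}
Put $p=\lfloor p_2/k_2\rfloor$ and $n=Tk_2$. Let $c\in\RR^p$ be a unit vector with $\|c\|_{\max}\le3/\sqrt p$, and let $B=c\otimes I_{p_1}$. Let $\Sigma_*$ be a random covariance matrix of order $pp_1$ with $\|\Sigma_*-I\|\le\varrho$. Suppose that it is a sum of at most $r$ Kronecker products, one of which is $V_1\otimes I$.

Split the columns into $k_2$ groups of size $p$ and a remainder. Take $\Sigma={\rm diag}(\Sigma_*,\dots,\Sigma_*,I)$, and let column $l$ of $C$ be $\sqrt{p_2}\,c$ on group $l$ and zero elsewhere. This preserves the number of terms and their sparsity. The noise in the groups consists of $n$ vectors that are independent $\mathcal N(0,\Sigma_*)$ given $\Sigma_*$. Let $f$ be their joint density after averaging over $\Sigma_*$, and set
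\[
\iota=\frac1{np_1}\sum_{u=1}^n\EE\|B^\top\nabla_u\log f\|^2 .
\]
Let $\beta\le2$ be a deterministic upper bound for $p_1^{-1}\tr\{(B^\top\Sigma_*^{-1}B)^{-1}\}$. Necessarily $\beta\ge1-\varrho$.

\begin{lemma}\label{vt}
$\cE(\cP(r))\ge\limsup1/(\iota\beta)$. The same holds for $\cP(r,s)$ if the terms of $\Sigma_*$ satisfy Assumption \ref{a4}.
\end{lemma}
\begin{proof}
Fix $\tau>0$ and put $\tau_T=\tau/\sqrt{Tp_2}$. Take $R_0$ with $R_0^\top R_0=p_1I$ and $\|R_0\|_{\max}\le2\sqrt{k_1}$. Let $R=R_0+R_{0\perp}\Theta$, where the entries of $\Theta\in\RR^{m\times k_1}$ are independent with density proportional to $\cos^2(\pi x/(2\tau_T))$ on $[-\tau_T,\tau_T]$. This density has Fisher information $\pi^2/\tau_T^2$. Let the factors have independent standard normal entries, with $\Theta$, $\Sigma_*$ and the factors independent. By Hoeffding's inequality and the law of large numbers, Assumption \ref{a2} holds with probability tending to one. Also $J=p_2(\sum_tF_tF_t^\top)\otimes B^\top\Sigma_*^{-1}B$, so $b\le(1+o_p(1))\beta/(k_2Tp_2)$.

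Reveal the factors. The data vector with index $u=(t,l)$ has mean $\sqrt{p_2}\,BRF_te_l$. The density $f$ is invariant under permutations and sign changes of its $n$ arguments. Hence the vectors $B^\top\nabla_u\log f$ are uncorrelated, each with mean square $p_1\iota$. The Fisher information for $\Theta$ therefore has trace at most $p_1p_2\iota\sum_t\EE\|F_t\|_F^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared dimension divided by the sum of the traces of the data and prior informations. Thus every estimator satisfies
\begin{equation}\label{vteq}
\frac{k_2Tp_2}{k_1p_1}\,\EE\|\wh\Theta-\Theta\|_F^2\ge\frac{1-o(1)}{\iota+\pi^2/(k_2\tau^2)} .
\end{equation}

Now take any $\wh R$. If $\cD(\wh R,R_0)\le T^{-1/4}$, write its range as that of $R_0+R_{0\perp}\wh\Theta$, and truncate the entries of $\wh\Theta$ to $[-\tau_T,\tau_T]$. Otherwise set $\wh\Theta=0$. We have $\cD^2(\wh R,R)\ge(1-o(1))\|\wh\Theta-\Theta\|_F^2/(k_1p_1)$. In the first case this follows from \eqref{chart}, and in the second from $\cD^2(\wh R,R)\ge T^{-1/2}/2$. The normalized loss in \eqref{vteq} is at most $4k_2\tau^2$. So truncation at a large $M$ and events of vanishing probability do not affect the bound. Let $\tau\to\infty$.
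\end{proof}

The choice $\Sigma_*=I$ has $\iota=\beta=1$. This proves $\cE\ge1$ for all our classes.

\begin{lemma}\label{ou}
Given a random matrix $\Delta$, let $(y_u,z_u)$, $u\le n$, be independent $\mathcal N(0,I+\Delta)$, where $y_u\in\RR^{p_1}$ and the $(y,y)$ block of $\Delta$ is zero. Let $f$ be their averaged density. For $\mu>1$, obtain $\Delta_\mu$ by multiplying the two off-diagonal blocks by $\mu$, and let $\Delta_\mu'$ be an independent copy. If $\|\Delta_\mu\|$ is bounded by a constant less than one, then
\[
\EE\|\nabla_y\log f\|^2\le np_1+\frac{\log\EE\det(I-\Delta_\mu\Delta_\mu')^{-n/2}}{\log\mu}.
\]
\end{lemma}
\begin{proof}
Generate $(y,z)$ from $\Delta_\mu$. Let $f_v$ be the density of $(e^{-v}y+\sqrt{1-e^{-2v}}\,\xi,\ z)$, with $\xi$ an independent standard normal vector. Then $f_{\log\mu}=f$. Let $\mathsf H(v)$ and $\mathsf I(v)$ be the relative entropy and relative Fisher information of the first component given $z$, with respect to the standard normal law, averaged over $z$. Along the Ornstein--Uhlenbeck semigroup, $\mathsf H'=-\mathsf I$ and $\mathsf I$ is nonincreasing (Bakry et al., 2014, Chapter 5). Hence $\mathsf I(\log\mu)\log\mu\le\mathsf H(0)$.

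Under $f$ we have $\EE\|y\|^2=np_1$, so integration by parts gives
\[
\mathsf I(\log\mu)=\EE\|\nabla_y\log f+y\|^2=\EE\|\nabla_y\log f\|^2-np_1 .
\]
Let $\varphi$ be the standard normal density. The chain rule and Jensen's inequality give $\mathsf H(0)\le\log\int f_0^2/\varphi$. A Gaussian integration, as in Cai and Zhou (2012), shows that this integral equals $\EE\det(I-\Delta_\mu\Delta'_\mu)^{-n/2}$.
\end{proof}

\subsection{A Chain with an Unknown Last Link}
Fix $h\ge0$ and put $\theta=\varrho/4$. Let $B_0=B,B_1,\dots,B_h$ be deterministic $pp_1\times p_1$ isometries with orthogonal ranges, and put $B_{-1}=B_{h+1}=0$. Let $\Sigma_0$ be deterministic and symmetric, and let $A$ be a random $pp_1\times p_1$ matrix. Assume that, for $0\le l\le h$,
\begin{equation}\label{chain}
\|\Sigma_0-I\|\le\varrho/2,\quad \Sigma_0B_l=B_l+\theta(B_{l-1}+B_{l+1}),\quad
\Sigma_0A=A,\quad B_l^\top A=0,\quad\|A\|\le1 .
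\end{equation}
We take $\Sigma_*=\Sigma_0+\rho(AB_h^\top+B_hA^\top)$, so that $\|\Sigma_*-\Sigma_0\|\le\rho$.

Let $(G_{ll'})_{0\le l,l'\le h}$ be the inverse of the tridiagonal matrix with diagonal entries $1$ and adjacent entries $\theta$. Then $B_l^\top\Sigma_0^{-1}B_{l'}=G_{ll'}I$. The cofactor formula shows that $\alpha=G_{0h}/\sqrt{G_{00}}$ is nonzero. Let $A'$ be an independent copy of $A$.

\begin{lemma}\label{link}
{\rm(i)} Let $\mu>1$ and $x=\rho^2\{G_{hh}+(\mu^2-1)\alpha^2\}$. If $x<1$, then
\[
\iota\le G_{00}\Big\{1+\frac{\log\EE\det(I-xA^\top A')^{-n}}{np_1\log\mu}\Big\}.
\]
{\rm(ii)} Suppose that $\|A\|_F^2\ge\gamma p_1$ and that, for every sufficiently small fixed $\lambda>0$,
\begin{equation}\label{mgf}
\log\EE\exp\{\lambda n\tr(A^\top A')\}\le(K_0\lambda^2+o(1))\,np_1,
\end{equation}
where $\gamma,K_0>0$ are constants. Then $\limsup\iota\beta<1$ for a small constant $\rho>0$ and a suitable $\beta$.
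\end{lemma}
\begin{proof}
Multiply the noise vectors by $\Sigma_0^{-1/2}$. Their covariance becomes $I+\Delta$, where $\Delta=\rho(AH^\top+HA^\top)$ and $H=\Sigma_0^{-1/2}B_h$. The matrix $\bar B=\Sigma_0^{-1/2}B/\sqrt{G_{00}}$ is an isometry, with $\bar B^\top H=\alpha I$ and $A^\top H=A^\top\bar B=0$. Let $y$ and $z$ be the coordinates along $\bar B$ and $\bar B_\perp$. Then $B^\top\nabla_u$ becomes $\sqrt{G_{00}}\,\nabla_{y_u}$. Also $\Delta\bar B=\rho\alpha A$, so the $(y,y)$ block vanishes and
\[
\Delta_\mu=\rho(AH_\mu^\top+H_\mu A^\top),\qquad H_\mu=H+(\mu-1)\alpha\bar B,\qquad\rho^2H_\mu^\top H_\mu=xI .
\]
Thus $\|\Delta_\mu\|\le\sqrt x$ and $\Delta_\mu\Delta_\mu'=xAA'^\top+\rho^2H_\mu A^\top A'H_\mu^\top$. The two summands have product zero, so $\det(I-\Delta_\mu\Delta'_\mu)=\det(I-xA^\top A')^2$. Lemma \ref{ou} gives (i).

For (ii), take $\mu=2$, and take $\rho\le\varrho/2$ so small that $x\le1/2$ and \eqref{mgf} applies to $\lambda=x$. The logarithmic series gives $-\log\det(I-xA^\top A')\le x\tr(A^\top A')+x^2p_1$. Hence $\iota\le G_{00}(1+K\rho^4+o(1))$, with $K$ independent of $\rho$. Given $A$, we have $\Cov(z_u)\preceq2I$, and therefore
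\[
G_{00}(B^\top\Sigma_*^{-1}B)^{-1}=\Cov(y_u\mid z_u)\preceq I-\tfrac12\rho^2\alpha^2A^\top A .
\]
We may take $\beta=(1-\gamma\alpha^2\rho^2/2)/G_{00}$. For small $\rho$, the term of order $\rho^2$ dominates.
\end{proof}

\subsection{Necessity in Theorems \ref{main} and \ref{sparse}}
\paragraph{Condition (B).}
Suppose that $Tp_1\le Kr^jp_2$ along a subsequence on which $r$ is bounded or tends to infinity. In the first case take $h=0$ and $g=1$. In the second take $h=j$ and $g=\lfloor(r-5)/(4j)\rfloor$. In both cases $g^h\asymp r^j=p_1^{o(1)}$.

Choose orthonormal vectors $v_{l,u}\in\RR^p$ for $0\le l\le h$ and $0\le u<g^l$, where $v_{0,0}=c$ has equal entries. Let $(d_u)_{0\le u<g^h}$ be a uniformly random orthonormal frame in their orthogonal complement, which has dimension at least $p/2$. Index the rows by $i=0,\dots,p_1-1$ and define
\[
B_le_i=v_{l,\,i\bmod g^l}\otimes e_{\lfloor i/g^l\rfloor},\qquad
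Ae_i=d_{i\bmod g^h}\otimes e_{\lfloor i/g^h\rfloor},\qquad
\Sigma_0=I+\theta\sum_{l=1}^h(B_lB_{l-1}^\top+B_{l-1}B_l^\top).
\]
Then $A$ is an isometry and \eqref{chain} holds.

To count Kronecker terms, write $i=u+g^{l-1}a+g^lw$ with $0\le u<g^{l-1}$ and $0\le a<g$. Then
\[
B_lB_{l-1}^\top=\sum_{a=0}^{g-1}\ \sum_{(u,w):\,i<p_1}v_{l,\,u+g^{l-1}a}\,v_{l-1,u}^\top\otimes e_we_{a+gw}^\top .
\]
For each $a$, the inner sum runs over two product sets, according as $w<\lfloor p_1/g^l\rfloor$ or not. So this matrix has at most $2g$ terms. Likewise $AB_h^\top$ has at most two. Thus $\Sigma_*$ has at most $4gh+5\le r$ terms if $h\ge1$, and it has the form $V_1\otimes I$ if $h=0$.

Finally, $\tr(A^\top A')=\sum_un_ud_u^\top d_u'$ with multiplicities $n_u\le2p_1/g^h$. Given $A'$, this is a centered function of a Haar rotation with Lipschitz constant $2p_1g^{-h/2}$. By \eqref{conc}, the left side of \eqref{mgf} is at most $K\lambda^2n^2p_1^2/(g^hp)\le K_0\lambda^2np_1$. Lemmas \ref{link} and \ref{vt} give $\cE>1$.

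\paragraph{Condition (A) and the sparse threshold.}
Put $q=r-1$. Both constructions use symmetric random matrices $U_a$ and
\begin{equation}\label{Aform}
B_l=c_l\otimes I,\qquad\Sigma_0=V_1\otimes I,\qquad A=q^{-1/2}\sum_{a=1}^qe_{p+1-a}\otimes U_a ,
\end{equation}
where $c_0=c$. Then $\Sigma_*$ has $r$ terms:
\[
\Sigma_*=V_1\otimes I+\rho q^{-1/2}\sum_{a=1}^q(e_{p+1-a}c_h^\top+c_he_{p+1-a}^\top)\otimes U_a .
\]
For (A), take $s=p_1$, $h=0$ and $V_1=I$. Let $c$ be constant on the first $\lfloor p/2\rfloor$ coordinates and zero elsewhere.

For Theorem \ref{sparse}, take $h=\lceil2/\epsilon\rceil$ and $g=\lfloor(p/4)^{1/h}\rfloor$. Place a complete $g$-ary tree of height $h$ within the first $p/2$ coordinates. Let $D$ be its adjacency matrix, let $c_l$ be the normalized indicator of the vertices at height $l$ above the leaves, and put $V_1=I+\theta D/\sqrt g$. Then $\|D\|\le2\sqrt g$ and $Dc_l=\sqrt g\,(c_{l-1}+c_{l+1})$, with $c_{-1}=c_{h+1}=0$. There are $(1+o(1))p/4$ leaves, so $\|c_0\|_{\max}\le3/\sqrt p$. The rows of $V_1$ have at most $g+2\le s$ nonzero entries. Since $c_h$ is a coordinate vector, the other column factors have at most one per row.

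In both cases, let $\Xi$ be symmetric with zero diagonal. Let its entries above the diagonal be independent, equal to each of $\pm1$ with probability $s/(4p_1)$, and zero otherwise. With probability tending to one, every row has between $s/4$ and $s$ nonzero entries and $\|\Xi\|\le3\sqrt s$. The first fact is Chernoff's bound. The second follows from Bandeira and van Handel (2016, Corollary 3.12): for independent symmetrically distributed entries bounded by one, with row variance sums at most $\sigma^2$, the norm is at most $3\sigma+O_p(\sqrt{\log p_1})$.

Let the $U_a$ be independent copies of $\Xi/(3\sqrt s)$ conditioned on this event. Then \eqref{chain} holds, $\|A\|_F^2\ge p_1/36$, and in the tree construction Assumption \ref{a4} holds. Removing the conditioning from $2q$ matrices costs a factor of at most $2^{2q}$. Independence of the entries and $\cosh t-1\le t^2e^t$, for $t\ge0$, now give
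\[
\log\EE e^{\lambda n\tr(A^\top A')}\le2q+\frac{qs^2}8\Big(\cosh\frac{2\lambda n}{9qs}-1\Big)
\le2q+\frac{\lambda^2n^2}{q}\,e^{\lambda n/(qs)} .
\]
If (A) fails, then $n\le Kqp_1$ along a subsequence, and \eqref{mgf} follows with $s=p_1$. If the condition of Theorem \ref{sparse} fails, then $n\le Kqs\log p_1$ along a subsequence. The last term is then at most $K\lambda^2np_1^{1-\epsilon+K\lambda}\log p_1$, which is $o(np_1)$ for small $\lambda$. In each case Lemmas \ref{link} and \ref{vt} give $\cE>1$.

\paragraph{Condition (C).}
We use the familiar confounding of loadings and errors in approximate factor models (Chamberlain and Rothschild, 1983), which here needs just one extra term. Suppose that $p_1^2p_2/T$ is bounded along a subsequence. Draw $\Theta$, $R$ and the factors as in Lemma \ref{vt}. Let every entry of $\Theta_0\in\RR^{m\times k_1}$ equal $\delta/\sqrt{Tp_2}$, and let $\xi$ be an independent random sign. Generate the data from
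\[
R^\xi=R+\xi R_{0\perp}\Theta_0,\qquad\Sigma=I+CC^\top\otimes(RR^\top-R^\xi R^{\xi\top}).
\]
For a small constant $\delta>0$ not depending on $\tau$, we have $\|\Sigma-I\|\le3\delta(k_1p_1^2p_2/T)^{1/2}\le\varrho$. Since $\|\Theta_0\|_F\to0$, Assumption \ref{a2} still holds with probability tending to one. The matrix $\Sigma-I$ has bounded rank, and the $F_t$ span a space of bounded dimension. So $J$ differs from its white-noise value by a matrix of bounded rank, and $b=(1+o_p(1))/(k_2Tp_2)$.

After the factors are integrated out, the $\vect X_t$ are independent $\mathcal N(0,I+CC^\top\otimes RR^\top)$ given $(\Theta,\xi)$. This is the white-noise model of Lemma \ref{vt}, and $\xi$ is independent of $\Theta$ and the data jointly. Hence
\[
\EE\|\wh\Theta-\Theta-\xi\Theta_0\|_F^2=\EE\|\wh\Theta-\Theta\|_F^2+\|\Theta_0\|_F^2 .
\]
Apply \eqref{vteq} with $\iota=1$, and convert the loss as before, truncating at $(\tau+\delta)/\sqrt{Tp_2}$. Letting $\tau\to\infty$ gives $\cE\ge1+k_2\delta^2$. \qed

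\subsection{The Lower Bound in Theorem \ref{kant}}
Use \eqref{Aform} with $h=0$, $V_1=I$, $c$ as for (A), and $\rho=\varrho$. Let $U_a=O_aDO_a^\top$, where the $O_a$ are independent Haar rotations and $D={\rm diag}(1,-1,1,\dots)$. Now $A$ is an isometry, $\|\Sigma_*-I\|=\varrho$ and $\beta=1-\varrho^2$. Choose $\mu>1$ with $x=\mu^2\varrho^2<1$. By Lemmas \ref{vt} and \ref{link}(i), it suffices to prove $\log\EE e^{n\psi}\le o(np_1)$, where
\[
\psi=-\log\det(I-xY)=\sum_{l\ge1}\frac{x^l}l\tr Y^l,\qquad Y=A^\top A'=\frac1q\sum_{a=1}^qU_aU_a' .
\]
On the convex set $\|Y\|\le1$, the gradient of $\psi$ has Frobenius norm at most $x\sqrt{p_1}/(1-x)$. The matrix $Y$ is $K/\sqrt q$-Lipschitz in the $2q$ rotations. So \eqref{conc} gives $\log\EE e^{n\psi}\le n\EE\psi+Kn^2/q$. The last term is $o(np_1)$ because $T\ll rp_1$.

For fixed $l$, $p_1^{-1}\EE\tr Y^l$ is an average of the quantities $p_1^{-1}\EE\tr(U_{a_1}U'_{a_1}\cdots U_{a_l}U'_{a_l})$. Neighboring matrices in such a word are independent, and each has normalized trace tending to zero. By asymptotic freeness of independent orthogonal conjugates (Collins and \'Sniady, 2006), each quantity tends to zero. This is uniform in $q$, since the quantity depends only on which of the $a_i$ coincide. As $|\tr Y^l|\le p_1$, dominated convergence gives $\EE\psi=o(p_1)$. \qed

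\section{Proofs of the Upper Bounds}\label{appB}
We argue along an arbitrary sequence of parameters, so all statements are uniform. Stochastic orders may depend on $h$ and $\eta$, but the constants $K$ do not. We use three elementary facts.

First, let $Y$ be a centered Gaussian $d\times d'$ matrix with $\Cov(\vect Y)\preceq\sigma^2I$, and let $G$ have independent standard normal entries. Adding independent noise and using Jensen's inequality gives
\begin{equation}\label{gauss}
\EE\psi(Y)\le\EE\psi(\sigma G)\ \text{ for convex }\psi;\qquad\text{in particular }\ \EE\|Y\|\le\sigma(\sqrt d+\sqrt{d'}).
\end{equation}
Second, if $Y_0$ has rank at most $k$ and $\wh Y$ is a best rank-$k$ approximation to $Y$, then
\begin{equation}\label{svd}
\|\wh Y-Y_0\|_F\le2\sqrt{2k}\,\|Y-Y_0\| .
\end{equation}
Third, let $S$ be symmetric with $\|S-I\|\le\varrho$, and let $\Pi$ be an isometry. The bounded matrix $\Pi(\Pi^\top S\Pi)^{-1}\Pi^\top S$ fixes every vector in the range of $\Pi$, so
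\begin{equation}\label{gal}
\|\Pi(\Pi^\top S\Pi)^{-1}\Pi^\top Y-S^{-1}Y\|_F\le K\|(I-\Pi\Pi^\top)S^{-1}Y\|_F .
\end{equation}

\subsection{The Weighted Step}
By Chebyshev's inequality and Assumption \ref{a2}, the average of $F_t\otimes F_t$ over each fold is within $o_p(1)$ of the full average. The signal in each concatenation over $\cI_1$ thus has nonzero singular values of order $\sqrt{Tp_1p_2}$. By \eqref{gauss} and \eqref{svd}, the ranges of $\check R$ and $\check C$ are consistent. The same argument on $\cI_2$, conditional on $\cI_1$, gives
\[
\|P_{\wt R}-P_R\|=O_p(\delta_1),\qquad\|P_{\wt C}-P_C\|=O_p(\delta_2),\qquad\delta_i^2=\frac{T+p_i}{Tp_1p_2}.
\]
Let $\Theta=\wt R_\perp^\top R(\wt R^\top R)^{-1}$. Then $\|\Theta\|=O_p(\delta_1)$, and $R$ has the range of $\wt R+\wt R_\perp\Theta$. We have
\begin{equation}\label{leak}
W_t=\Lambda_t+\wt E_t,\qquad\Lambda_t=\Theta\wt R^\top RF_tC^\top,\qquad\sum_t\|\Lambda_t\|_F^2=O_p(T+p_1).
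\end{equation}
Put $\Pi=I\otimes\wt R_\perp$ and $\wt B=\wt C\otimes I_m$. Given the pilots, the $\vect\wt E_t$ in the other folds are independent $\mathcal N(0,\wt\Sigma)$. Here $\wt\Sigma=\Pi^\top\Sigma\Pi$ is a sum of $r$ Kronecker products with $\|\wt\Sigma-I\|\le\varrho$.

\begin{lemma}\label{step}
Assume {\rm(C)}. Let $\Omega\succeq0$ be computed from the data outside $\cI_0$, with $\|\Omega\|\le(1-\varrho)^{-1}$ and $\wt B^\top\Omega\wt B\succeq I/2$.

{\rm(i)} If $\|(\Omega-\wt\Sigma^{-1})\wt B\|_F\le(\varepsilon+o_p(1))\sqrt{p_1}$, then $\cD^2(\wh R,R)/b\le(1-\eta)^{-1}+K\varepsilon+o_p(1)$.

{\rm(ii)} If $\Omega=I$, then $\cD^2(\wh R,R)/b\le(1-\eta)^{-1}(1-\varrho^2)^{-1}+o_p(1)$.
\end{lemma}
\begin{proof}
Write $\wh H_t=H_t+\zeta_t$ with $\zeta_t=\wt R^\top E_t\wt C$. Define
\[
\Phi(Y)=\sum_{t\in\cI_0}(H_t\otimes I_m)Y(H_t^\top\otimes I_m),\quad
\Gamma=\wt B^\top\Omega\wt B,\quad\Gamma'=\wt B^\top\Omega\wt\Sigma\Omega\wt B,\quad\Gamma_0=\wt B^\top\wt\Sigma^{-1}\wt B .
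\]
With probability tending to one, $\Phi$ has norm at most $KTp_1p_2$ for both the spectral and Frobenius norms, and $\Phi(\Gamma),\Phi(\Gamma_0)\succeq K^{-1}Tp_1p_2I$.

\emph{Step 1: expansion.} We have $W_t-\Theta\wh H_t\wt C^\top=\wt E_t+\Theta D_t$, where
\[
D_t=\wt R^\top RF_tC^\top(I-P_{\wt C})-\zeta_t\wt C^\top,\qquad\sum_{t\in\cI_0}\|D_t\|_F^2=O_p(Tp_1p_2\delta_2^2).
\]
The normal equations, with a remainder in spectral norm, read
\[
\vect(\wh\Theta-\Theta)=\{\Phi(\Gamma)+o_p(Tp_1p_2)\}^{-1}\sum_{t\in\cI_0}(\wh H_t\otimes I)\wt B^\top\Omega\vect(\wt E_t+\Theta D_t).
\]
By the Cauchy--Schwarz inequality, the terms in $D_t$ contribute $O_p(\delta_1\delta_2)$. This is $o_p(\sqrt b)$, because (C) gives
\[
Tp_2\delta_1^2\delta_2^2=\frac{T}{p_1^2p_2}+\frac1{p_1p_2}+\frac1{p_1^2}+\frac1{Tp_1}\to0 .
\]
The vectors $(\zeta_t\otimes I)\wt B^\top\Omega\vect\wt E_t$ are conditionally independent, with mean square $O(p_1)$. Their means have norm $O(1)$, being built from boundedly many covariances between a scalar of bounded variance and a vector of bounded covariance. They therefore contribute $O_p\{(T+\sqrt{Tp_1})/(Tp_1p_2)\}=o_p(\sqrt b)$, again by (C).

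Up to a relative error $o_p(1)$, what remains is conditionally centered Gaussian with covariance
\[
\Psi=\Phi(\Gamma)^{-1}\Phi(\Gamma')\Phi(\Gamma)^{-1},\qquad\|\Psi\|\le Kb/p_1 .
\]
Its squared norm is $\tr\Psi+O_p(b/\sqrt{p_1})$. By \eqref{chart},
\begin{equation}\label{sand}
k_1\cD^2(\wh R,R)\le\tr\Psi+o_p(b).
\end{equation}

\emph{Step 2: discarding $\wt R^\top E_t$ costs nothing.} For fixed $l$, the range of $\sum_{i\le l}(I-\Sigma)^i\Pi\wt B$ lies in $\mathcal K\otimes\RR^{p_1}$, where $\mathcal K$ is spanned by the columns of the matrices $V_{a_1}\cdots V_{a_i}\wt C$ with $i\le l$. After multiplication by $I-\Pi\Pi^\top=I\otimes P_{\wt R}$, this sum has bounded norm and rank at most $k_1k_2(r+1)^l=o(p_1)$. The rest of the Neumann series has Frobenius norm at most $K\varrho^l\sqrt{p_1}$. As $l$ is arbitrary, \eqref{gal} with $Y=\Pi\wt B$ yields
\[
\|\Gamma_0-\Gamma_1\|_F=o(\sqrt{p_1}),\qquad\Gamma_1=\wt B^\top\Pi^\top\Sigma^{-1}\Pi\wt B .
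\]
Next, $\wt R^\top R/\sqrt{p_1}$ is within $o_p(1)$ of an orthogonal matrix $O$, and $\|C^\top(I-P_{\wt C})\|=o_p(\sqrt{p_2})$. With the isometry $Q=O^\top\otimes\wt R_\perp$, we obtain
\[
\Phi(\Gamma_1)=p_1(|\cI_0|/T)\,Q^\top JQ+o_p(Tp_1p_2)
\]
in spectral norm. Eigenvalue interlacing gives $\tr\{(Q^\top JQ)^{-1}\}\le\tr J^{-1}$. Hence
\begin{equation}\label{bench}
\tr\Phi(\Gamma_0)^{-1}\le\{(1-\eta)^{-1}+o_p(1)\}\,k_1b .
\end{equation}

\emph{Step 3: comparison.} In case (i), $\Gamma$ and $\Gamma'$ are within $(K\varepsilon+o_p(1))\sqrt{p_1}$ of $\Gamma_0$ in Frobenius norm. So $\|\Psi-\Phi(\Gamma_0)^{-1}\|_F\le(K\varepsilon+o_p(1))b/\sqrt{p_1}$, and the traces differ by at most $(K\varepsilon+o_p(1))b$.

In case (ii), we use the matrix Kantorovich inequality (Marshall and Olkin, 1990). For symmetric $S$ with $\|S-I\|\le\varrho$ and $Z$ of full column rank, it states that
\[
(Z^\top Z)^{-1}Z^\top SZ(Z^\top Z)^{-1}\preceq(1-\varrho^2)^{-1}(Z^\top S^{-1}Z)^{-1}.
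\]
Take $S=I\otimes\wt\Sigma$, and let $Z$ stack the matrices $\wt CH_t^\top\otimes I_m$. This gives $\Psi\preceq(1-\varrho^2)^{-1}\Phi(\Gamma_0)^{-1}$. Both claims now follow from \eqref{sand} and \eqref{bench}.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{kant}]
The condition $T\ll rp_1$ implies (C). Apply Lemma \ref{step}(ii) and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Write $\wt\Sigma=V\otimes\wt U$ with $\tr\wt U=m$, so that $\|V-I\|\le\varrho$. Put $\wh V=(Nm)^{-1}\sum_{t\in\cI_3}W_t^\top W_t$. Since $p_2=o(Nm)$, Bernstein's inequality on a net of the unit sphere, together with \eqref{leak}, gives $\|\wh V-V\|=o_p(1)$. Take $\Omega=\clip(\wh V)^{-1}\otimes I_m$. It is within $o_p(1)$ of $V^{-1}\otimes I_m$ in spectral norm, and for the latter weight
\[
\Psi=\Big(\sum_{t\in\cI_0}H_t\wt C^\top V^{-1}\wt CH_t^\top\Big)^{-1}\otimes\wt U=\Phi(\Gamma_0)^{-1}.
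\]
Use \eqref{sand} and \eqref{bench}, and let $\eta\to0$.
\end{proof}

\subsection{Sufficiency in Theorem \ref{main}}
We need an inequality of Haagerup and Thorbj{\o}rnsen (1999), in the form given by Pisier (2014, Corollary 4.5). For independent standard Gaussian $m\times m$ matrices $G_i$ and fixed real $k\times k$ matrices $a_i$,
\begin{equation}\label{ht}
\EE\Big\|\sum_iG_i\otimes a_i\Big\|\le K\sqrt{m+\log k}\ \max\Big\{\Big\|\sum_ia_ia_i^\top\Big\|,\Big\|\sum_ia_i^\top a_i\Big\|\Big\}^{1/2}.
\end{equation}
The cited result is for complex $G_i$. Taking real parts gives the real case, and padding with zeros allows rectangular $a_i$. Related bounds were used for separable covariances by Franks et al.\ (2021).

\begin{lemma}\label{cross}
Under {\rm(A)} and {\rm(B)}, $\|Z_l-\wt\Sigma\Pi_l\|_F=o_p(\sqrt{p_1})$ for each $l\le h$.
\end{lemma}
\begin{proof}
Condition on the earlier folds. The matrix $Q=Q_l$ has $d\le k_2(r+1)^l$ columns, so eventually $d\le m\le N$. Consider the permutation of entries that sends $\vect(W)\vect(W')^\top$ to the $m^2\times p_2d$ matrix $W\otimes W'$. It identifies sums of $r$ Kronecker products, such as $\wt\Sigma\Pi_l$, with matrices of rank at most $r$. By \eqref{svd}, $\|Z_l-\wt\Sigma\Pi_l\|_F\le2\sqrt{2r}\,\|Y\|$, where
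\[
Y=\frac1N\sum_{t\in\cI_{l+3}}\big\{W_t\otimes W_tQ-\EE(\wt E_t\otimes\wt E_tQ)\big\}.
\]
Substitute \eqref{leak}. The part quadratic in $\Lambda_t$ has norm $O_p(1)$. Each mixed part is Gaussian, with covariance at most $2N^{-2}\sum_t\|\Lambda_t\|_F^2\,I=O_p(T^{-1})I$. By \eqref{gauss}, its norm is $O_p\{(m+\sqrt{p_2d})/\sqrt T\}$.

For the noise part, replace the expectation by an independent copy, using Jensen's inequality. If $E,E'$ are independent copies of $\wt E_t$, then so are $E^\pm=(E\pm E')/\sqrt2$, and
\[
E\otimes EQ-E'\otimes E'Q=E^+\otimes E^-Q+E^-\otimes E^+Q .
\]
Two applications of \eqref{gauss} bound the expected norm by $4N^{-1}\EE\|\sum_tG_t\otimes G_t'\|$. Here $G_t$ and $G_t'$ are independent standard Gaussian matrices of sizes $m\times p_2$ and $m\times d$.

Enlarge $G_t$ to $v=\lceil p_2/m\rceil$ square Gaussian blocks $G_{tu}$. Up to permutations, the sum becomes $\sum_{t,u}G_{tu}\otimes a_{tu}$ with $a_{tu}=e_u^\top\otimes G_t'$. We have
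\[
\sum_{t,u}a_{tu}a_{tu}^\top=v\sum_tG'_tG_t'^\top,\qquad\sum_{t,u}a_{tu}^\top a_{tu}=I_v\otimes\sum_tG_t'^\top G'_t .
\]
The square roots of their norms have expectations at most $2\sqrt{vNd}$ and $2\sqrt{Nm}$. Apply \eqref{ht} conditionally on the $G_t'$, with $\log k=O(\log p_1)$. Since $mvd\le p_2d+m^2$, the noise part is also $O_p\{(m+\sqrt{p_2d})/\sqrt T\}$. Altogether,
\[
\frac1{p_1}\|Z_l-\wt\Sigma\Pi_l\|_F^2=O_p\Big(\frac r{p_1}+\frac{rp_1}T+\frac{r(r+1)^lp_2}{Tp_1}\Big)=o_p(1).\qedhere
\]
\end{proof}

Let $P_l=\Pi_l\Pi_l^\top$ and $\varepsilon_l=\|(I-P_l)\wt\Sigma^l\wt B\|_F$, so that $\varepsilon_0=0$. By construction $(I-P_{l+1})Z_l=0$. Inserting $P_l+(I-P_l)$ between $\wt\Sigma$ and $\wt\Sigma^l$ gives
\[
\varepsilon_{l+1}\le2^l\|\wt\Sigma\Pi_l-Z_l\|_F+2\varepsilon_l .
\]
By Lemma \ref{cross}, $\varepsilon_l=o_p(\sqrt{p_1})$ for $l\le h$. The ranges of the $P_l$ are nested, so the Neumann series gives
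\[
\|(I-P_h)\wt\Sigma^{-1}\wt B\|_F\le(K\varrho^h+o_p(1))\sqrt{p_1}.
\]
Projection onto a convex set is a contraction, so $\|\clip(\Pi_h^\top Z_h)-\Pi_h^\top\wt\Sigma\Pi_h\|_F=o_p(\sqrt{p_1})$. The same bound holds for the inverses. Together with \eqref{gal}, this yields
\[
\|(\Omega-\wt\Sigma^{-1})\wt B\|_F\le(K\varrho^h+o_p(1))\sqrt{p_1}.
\]
The other hypotheses of Lemma \ref{step} follow from the clipping and from $P_h\wt B=\wt B$. This proves the bound for Algorithm \ref{alg}. Letting $h\to\infty$ and $\eta\to0$ gives $\cE\le1$. \qed

\subsection{Sufficiency in Theorem \ref{sparse}}
Enumerate the supports of the $U_a$ and $V_a$, and round their entries to multiples of $p_1^{-4}$. Rounding changes $\Sigma$ by $o(1)$ in Frobenius norm. So the admissible covariances contain a Frobenius $1$-net $\mathcal S$ with $\log|\mathcal S|\le Krsp_1\log p_1=o(Tp_1)$. Let $\wh\Sigma$ and $\Sigma^\circ$ be elements of $\Pi^\top\mathcal S\Pi$ nearest to $S_0$ and to $\wt\Sigma$, respectively. With the trace inner product, $D=\wh\Sigma-\Sigma^\circ$ satisfies
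\[
\|D\|_F^2\le2\langle S_0-\Sigma^\circ,D\rangle\le2\|D\|_F+2\langle S_0-\wt\Sigma,D\rangle .
\]
Given the pilots, $D$ takes at most $|\mathcal S|$ values, each with $\|D\|\le2$. Put $u=\log|\mathcal S|+p_1$ and $\ell=N^{-1}\sum_{t\in\cI_3}\|\Lambda_t\|_F^2$. Then $u/N=o(p_1)$, and $\ell=o_p(p_1)$ by \eqref{leak}.

Expand $S_0$ using \eqref{leak}. Apply Bernstein's inequality to the Gaussian quadratic form, and the normal tail bound to the mixed term. A union bound shows that, with probability tending to one, every possible $D$ satisfies
\[
|\langle S_0-\wt\Sigma,D\rangle|\le K\big(\|D\|_F\sqrt{u/N}+u/N+\sqrt{\ell u/N}+\ell\big).
\]
Hence $\|\wh\Sigma-\wt\Sigma\|_F^2\le K(1+u/N+\ell)=o_p(p_1)$. Lemma \ref{step}(i) applies with $\Omega=\wh\Sigma^{-1}$ and $\varepsilon=0$. Letting $\eta\to0$ gives $\cE\le1$. \qed

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
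Bai, J., Liao, Y., 2013. Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

Bakry, D., Gentil, I., Ledoux, M., 2014. Analysis and Geometry of Markov Diffusion Operators. Springer.

Bandeira, A.S., van Handel, R., 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Annals of Probability 44, 2479--2506.

Cai, T.T., Zhou, H.H., 2012. Optimal rates of convergence for sparse covariance matrix estimation. Annals of Statistics 40, 2389--2420.

Chamberlain, G., Rothschild, M., 1983. Arbitrage, factor structure, and mean-variance analysis on large asset markets. Econometrica 51, 1281--1304.

Chen, E.Y., Fan, J., 2023. Statistical inference for high-dimensional matrix-variate factor models. Journal of the American Statistical Association 118, 1038--1055.

Choi, I., 2012. Efficient estimation of factor models. Econometric Theory 28, 274--308.

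Collins, B., \'Sniady, P., 2006. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Communications in Mathematical Physics 264, 773--795.

Franks, C., Oliveira, R., Ramachandran, A., Walter, M., 2021. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1, 59--79.

Haagerup, U., Thorbj{\o}rnsen, S., 1999. Random matrices and $K$-theory for exact $C^*$-algebras. Documenta Mathematica 4, 341--450.

He, Y., Hou, Y., Liu, H., Wang, Y., 2024. Generalized principal component analysis for large-dimensional matrix factor model. arXiv:2411.06423.

Marshall, A.W., Olkin, I., 1990. Matrix versions of the Cauchy and Kantorovich inequalities. Aequationes Mathematicae 40, 89--93.

Masak, T., Mayrhofer, M., Radoji\v{c}i\'c, U., 2026. Testing covariance separability in high dimensions. arXiv:2607.08388.

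Meckes, E.S., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

Pisier, G., 2014. Random matrices and subexponential operator spaces. Israel Journal of Mathematics 203, 223--273. Numbering as in arXiv:1212.2053.

Puchkin, N., Rakhuba, M., 2024. Dimension-free structured covariance estimation. Conference on Learning Theory. arXiv:2402.10032.

Simoncini, V., 2016. Computational methods for linear matrix equations. SIAM Review 58, 377--441.

Tsiligkaridis, T., Hero, A.O., 2013. Covariance estimation in high dimensions via Kronecker product expansions. IEEE Transactions on Signal Processing 61, 5347--5360.

Van Loan, C.F., Pitsianis, N., 1993. Approximation with Kronecker products. In: Linear Algebra for Large Scale and Real-Time Applications. Kluwer, 293--314.

Wang, D., Liu, X., Chen, R., 2019. Factor models for matrix-valued high-dimensional time series. Journal of Econometrics 208, 231--248.

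Wong, D., Klute, M., 2026. When does separable structure pay? Restriction cost and a predicted crossing size in noise-weighted reconstruction. arXiv:2612.05764.

Yu, L., He, Y., Kong, X., Zhang, X., 2022. Projected estimation for large-dimensional matrix factor models. Journal of Econometrics 229, 201--217.
\end{document}
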